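# A Sharp Threshold at 6/5 for Bottleneck Unsplittable Facility Location with Uniform Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the bottleneck version of the metric Unsplittable Capacitated Facility Location Problem (UCFLP) with uniform hard capacities. The task is to open facilities within a budget and assign each client to one of them so that the longest connection is as short as possible. For the usual sum objective, Behsaz, Salavatipour and Svitkina obtained constant factor approximations with capacity violations 3/2 and 4/3, and suspected that every violation above 1 would suffice. We show that the bottleneck objective has a sharp threshold instead. With violation 6/5, the radius can be approximated within a (large) absolute constant without exceeding the budget. With any fixed violation below 6/5, approximating it within $n^{1-\delta}$ is NP-hard for every $\delta>0$, even in the Euclidean plane. For the sum objective we show that, unless P = NP, violation $1+\epsilon$ forces a cost factor of $\Omega(\log(1/\epsilon))$.

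**Keywords** Approximation algorithms · Unsplittable demands · Capacitated $k$-center · Hardness of approximation

## 1 Introduction

An instance of the UCFLP with uniform capacities consists of clients $C$ and facilities $F$ in a metric $c$. Client $j$ has demand $d_j\le 1$. Facility $i$ has capacity 1 and opening cost $f_i$, and can be opened once. A solution assigns each client $j$ to a single open facility $\phi(j)$ and respects the capacities. The usual objective is the opening cost plus $\sum_j d_jc_{\phi(j)j}$.

In the *bottleneck UCFLP*, the opening cost may not exceed a given budget and we minimize the *radius* $\max_j c_{\phi(j)j}$. This objective is appropriate when every client needs a guarantee, such as a latency bound in a server network. With unit opening costs, it gives the capacitated $k$-center and $k$-supplier problems with indivisible demands.

Deciding feasibility already contains bin packing, so the capacities have to be relaxed. An $(\alpha,\beta)$-*approximation* is a polynomial time algorithm that returns a solution with loads at most $\beta$ whose objective is at most $\alpha$ times the optimum for loads at most 1. In the bottleneck version it must also respect the budget, to which each open facility $i$ contributes $f_i$.

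For the sum objective, Behsaz, Salavatipour and Svitkina [4] gave $(9,3/2)$- and $(29.315,4/3)$-approximations. They first place the large clients and then use a flow to make room for the small ones. The flow is cheap in total, but it can carry one client very far. This suggests a question: how far does the sequence of violations $2,\ 3/2,\ 4/3,\dots$ continue if *every* client has to stay close to its facility? We show that it continues for exactly two more steps.

### 1.1 Related Work

Shmoys, Tardos and Aardal [22] gave the first bicriteria algorithm for the UCFLP. Bateni and Hajiaghayi [3] obtained an $(O(\log n),1+\epsilon)$-approximation. The paper [4] also contains a quasi-polynomial time $(1+\epsilon,1+\epsilon)$ scheme for the Euclidean plane, and it raises the possibility of an $(O(1),1+\epsilon)$- or $(f(\epsilon),1+\epsilon)$-approximation in general metrics. All of these results concern the sum objective.

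With unit demands, capacitated $k$-center has constant factor approximations without violation, both for uniform capacities [2, 15] and for non-uniform ones [1, 6]. For general demands, the rounding of Lenstra, Shmoys and Tardos [16] makes a splittable assignment unsplittable at the same radius, with violation 2. We know of no earlier polynomial time constant factor approximation for the bottleneck UCFLP with a fixed violation below 2. If distances are ignored, violation $1+\epsilon$ suffices by the dual approximation scheme of Hochbaum and Shmoys [14]. They also gave a special algorithm for violation 6/5, whose size classes resemble ours.

### 1.2 Our Results

Let $n=|C|+|F|$. Capacities are uniform throughout.

**Theorem 1** *There is an $(O(1),6/5)$-approximation algorithm for the bottleneck UCFLP.*

**Theorem 2** *Fix $1\le\beta<6/5$ and $\delta>0$. Unless P = NP, the bottleneck UCFLP has no $(n^{1-\delta},\beta)$-approximation, even in the Euclidean plane with zero opening costs and demands in $\{\frac15,\frac25,\frac35,\frac45\}$.*

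A $(2n,\beta)$-approximation is easy for every fixed $\beta>1$ (Remark 1). Thus the best possible factor drops from nearly linear to constant at 6/5. The constant in Theorem 1 and the exponent of its running time are very large, and we have not tried to reduce them.

The construction behind Theorem 2 also applies to squared distances and other powers.

**Corollary 1** *Fix $p>1$, $1\le\beta<6/5$ and $\delta>0$. Unless P = NP, there is no $(n^{p-1-\delta},\beta)$-approximation for the objective $\sum_jd_jc_{\phi(j)j}^p$, under the same restrictions as in Theorem 2.*

For $p=1$, we show that the function $f$ sought in [4] cannot be bounded.

**Theorem 3** *There is a constant $c_0>0$ such that, for every sufficiently small fixed $\epsilon>0$, the UCFLP with the sum objective has no $(c_0\log(1/\epsilon),1+\epsilon)$-approximation unless P = NP. This holds even with zero opening costs and all demands above $1/5$.*

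The idea behind Theorem 1 is as follows. We cut the instance into cells in which each of three size classes is either plentiful or scarce. With violation 6/5, exchanges with plentiful clients let us replace the actual demands by integer weights, in bins of size 2, 3 or 4. The divisibility conditions that couple distant cells then reduce to parity conditions, which matching theory can handle. Bins of size 5, in contrast, can encode three-dimensional matching.

Several standard tools enter the proof: threshold graphs [13], grouping by size [9], and rounding in sorted order [21]. Theorem 2 gives a geometric realization of a scheduling reduction of [16]. Theorem 3 combines the 4-partition encoding of [10] with a colouring that reuses labels in a bounded degree instance, a device used for multidimensional packing in [18].

Section 2 builds the cells and a linear relaxation. Section 3 rounds the relaxation and proves Theorem 1. Section 4 proves the lower bounds, and Section 5 lists open questions.

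## 2 Reduction to Counting Constraints

We try each client–facility distance $R$ as the radius, rejecting it if some client has no facility within $R$. Let $G$ be the graph on the clients in which two are adjacent if some facility is within $R$ of both. Different components of $G$ use disjoint sets of facilities. So we may assume that $G$ is connected and that every facility is within $R$ of a client.

Let $\Lambda$ be the least opening cost of a solution of radius at most $R$ without violation. Let $K$ be a sufficiently large absolute integer constant. *The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ never depend on $K$.* We will find a solution with opening cost at most $\Lambda$, loads at most 6/5 and radius $O(K^4R)$.

For each fixed $\epsilon>0$, one can pack items in polynomial time into bins of size $1+\epsilon$, using at most the optimal number of unit bins [14]. If $G$ has diameter less than $2K^4$, we do this with $\epsilon=1/5$ and assign the bins to the cheapest facilities. From now on we may therefore assume that a shortest path of length $K^4$ starts at every client.

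*Remark 1* Treating every component in this way, whatever its diameter, gives a $(2n,1+\epsilon)$-approximation.

We write $B(j,\rho)$ for balls in $G$, and classify clients by demand:

| tiny | small | $T$ | $U$ | $M$ | big |
|---|---|---|---|---|---|
| $[0,\frac1{10}]$ | $(\frac1{10},\frac15]$ | $(\frac15,\frac3{10}]$ | $(\frac3{10},\frac25]$ | $(\frac25,\frac35]$ | $(\frac35,1]$ |

Clients with demand above 1/5 are *large*, and those in $T\cup U$ are *TU-clients*. A *group* is a pair $(i,J)$, where $J$ is a possibly empty set of non-tiny clients within $R$ of facility $i$, with total demand at most 1. Note that $|J|\le9$. In a solution of radius at most $R$, each open facility determines a group.

### 2.1 Cells

The *rank* of a client $j$ is the largest $r\in\{0,1,2,3\}$ such that at least $r$ of the classes $T,U,M$ each have at least $K^{4-r}$ clients in $B(j,20^rK^4)$. Put $\rho_j=20^rK^4$ and $L_j=K^{3-r}$. By maximality of $r$, there is a set $\Sigma_j$ of exactly $r$ *rich* classes such that:

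- each rich class has at least $KL_j$ clients in $B(j,\rho_j)$;
- each other class among $T,U,M$ has fewer than $L_j$ clients in $B(j,20\rho_j)$.

Scan the clients by non-increasing rank, and make $v$ a *centre* if $B(v,2\rho_v)$ is disjoint from the corresponding balls of all earlier centres. We can then partition $C$ into *initial cells*, one per centre $v$, each containing $B(v,2\rho_v)$ and contained in $B(v,4\rho_v)$.

Centres $v,v'$ are *neighbours* if $B(v,6\rho_v)$ meets $B(v',6\rho_{v'})$. If they are neighbours and $\rho_{v'}\le\rho_v$, then $B(v',\rho_{v'})\subseteq B(v,13\rho_v)$ and $KL_{v'}\ge L_v$, so $\Sigma_{v'}\subseteq\Sigma_v$.

Each centre gets a set of classes $A_v\supseteq\Sigma_v$ and an *order* $\kappa_v$:

| $\Sigma_v$ | $\emptyset$ | $\{M\}$ | $\{U\}$ | $\{T\}$ or $\{T,U\}$ | any other |
|---|---|---|---|---|---|
| $A_v$ | $\emptyset$ | $\{M\}$ | $\{U\}$ | $\{T,U\}$ | $\{T,U,M\}$ |
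| $\kappa_v$ | 2 | 2 | 3 | 4 | 4 |

The map $\Sigma_v\mapsto A_v$ is monotone. Hence the sets $A_v$ of any two neighbours are nested.

**Lemma 1** *In polynomial time we can "pin" some large clients, each at one centre, and give every group a centre as its "home", so that the following hold.*

*(a) Fewer than $3L_v$ non-big clients are pinned at $v$.*

*(b) A group containing a client pinned at $v$ has home $v$.*

*(c) In a group with home $v$, a large client is unpinned if and only if its class is in $A_v$.*

*(d) If $(i,J)$ has home $v$, then every client within $R$ of $i$ lies in $B(v,6\rho_v)$.*

*(e) If $i$ is within $R$ of a client in $B(v,\rho_v)$, then every group $(i,J)$ has home $v$.*

*Proof* Let $G'$ be the subgraph of $G$ induced by the large clients, with the edges between two big clients removed. Delete the classes in $A_v$ from $G'$, and call a remaining component a *$v$-cluster* if it meets the initial cell of $v$.

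A path with $6L_v$ vertices in a $v$-cluster contains at least $3L_v$ non-big clients, none of a rich class. It therefore cannot lie in $B(v,20\rho_v)$. It follows that every $v$-cluster lies in $B(v,5\rho_v)$ and has diameter less than $6L_v\le6K^3$.

Suppose that a $v$-cluster $X$ and a $v'$-cluster $Y$ intersect or are adjacent in $G'$. Then $v$ and $v'$ are equal or neighbours, so we may assume $A_{v'}\subseteq A_v$. The set $X\cup Y$ is connected and avoids $A_{v'}$, so $X\subseteq Y$. Thus the inclusion-maximal clusters are disjoint and non-adjacent in $G'$.

For each maximal cluster, choose a centre $v$ for which it is a $v$-cluster, pin its clients at $v$, and move them to the cell of $v$. This gives (a). By the diameter bound, the resulting cell contains $B(v,\rho_v+1)$, and it lies in $B(v,5\rho_v)$. Every unpinned large client in this cell has its class in $A_v$.

Now consider a group $(i,J)$. Its large clients form a clique of $G'$.

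- If one of them is pinned at $v$, each of the others is either in the same cluster, or unpinned with class in $A_v$. We choose $v$ as the home.
- If there are large clients but none is pinned, the centres of their cells are pairwise neighbours. We choose one whose set $A_v$ is largest.
- If there are no large clients, we choose the centre of the cell of any client within $R$ of $i$.

This gives (b) and (c). In every case the home cell contains a client within $R$ of $i$, which gives (d) and (e). □

### 2.2 Pieces and Weights

At each centre we combine large clients into *pieces* and give the pieces integer weights. The size of a piece is its total demand. A client is a piece by itself unless stated otherwise.

- **Order 4.** A piece with size in $(\frac\omega5,\frac{\omega+1}5]$ has weight $\omega$.
- **Order 3.** Take a maximum collection of disjoint pairs of $T$-clients pinned at $v$, each pair of size at most 1/2. Each pair is a piece. Pieces with size in $(0,\frac12]$, $(\frac12,\frac45]$ and $(\frac45,1]$ have weights 1, 2 and 3.
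- **Order 2.** Pieces with size in $(0,\frac35]$ and $(\frac35,1]$ have weights 1 and 2. Partition the clients pinned at $v$ into pieces of least total weight. This can be done by enumeration, by Lemma 1(a) and because no piece has two big clients.

Let $o_v$ and $h_v$ count the pinned pieces of weight greater than $\kappa_v/2$ and equal to $\kappa_v/2$, respectively. For order 4, let $a_v$ count the pinned pieces of weight 3. For order 3, let $a_v$ be the number of pinned pieces of weight 2 minus the number of weight 1.

Suppose that $v$ has $b_v=o_v+y_v$ bins for its pinned clients, $s_v$ unpinned TU-clients and $m_v$ unpinned $M$-clients. Our counting constraints are

$$y_v\ge0,\qquad z_v\ge0,\qquad s_v\le\sigma_v,\qquad m_v\le\mu_v, \tag{1}$$

where $\sigma_v$ and $\mu_v$ are given below. The variable $z_v$ is zero unless $\kappa_v=4$, in which case it counts the half-bins set aside for TU-clients.

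| order | $\sigma_v$ | $\mu_v$ |
|---|---|---|
| 2 | $0$ | $2y_v-h_v$ |
| 3 | $a_v+3y_v$ | $0$ |
| 4 | $a_v+2z_v$ | $2y_v-z_v-h_v$ |

**Lemma 2** *(a) In a solution of radius at most $R$ without violation, the groups with home $v$, viewed as bins, satisfy (1) for some integer $z_v$.*

*(b) If integers satisfy (1), then the pinned pieces, $s_v$ TU-clients and $m_v$ $M$-clients can be split into $b_v$ sets, each of weight at most $\kappa_v$.*

*Proof* (a) We use Lemma 1(b) and (c) throughout.

For order 4, each group has weight at most 4. The $o_v$ groups with a big client contain no $M$-clients and at most $a_v$ TU-clients in total. Any other group with $k\le 2$ $M$-clients has at most $4-2k$ TU-clients. So $z_v=2y_v-m_v-h_v$ works.

For order 3, we have $y_v\ge0$ because clients with demand above 1/2 lie in different groups. Weigh the large clients individually, before pairing. A group has weight at most 3 unless it has four large clients, or one with demand above 1/2 and two others. In those cases its weight is 4, and its two smallest large clients have total demand at most 1/2. These two are in $T$, and hence pinned. So there are at least as many pairs in our collection as groups of weight 4. Each pair lowers the total weight by one, leaving at most $3b_v$. This is equivalent to $s_v\le\sigma_v$.

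For order 2, regard the pinned part of each group as one piece. It has size below 3/5 if the group has one unpinned $M$-client, and is empty if the group has two. Thus each group has weight at most 2. By minimality of our partition, $m_v+h_v+2o_v\le2b_v$.

(b) Give each of the $o_v$ heavy pieces its own set. Place the pieces of weight $\kappa_v/2$ in the other sets, at most two per set. All remaining pieces have weight 1. They fit because (1) bounds the total weight by $\kappa_vb_v$. □

### 2.3 The Linear Program

A *TU-chain* is a component of the neighbour graph induced on the centres of orders 3 and 4. An *M-chain* is either a component induced on the centres with $M\in A_v$, or a single centre of order 2 or 4 with $M\notin A_v$.

The cube of a connected graph has a Hamiltonian path [20]. So we can list each chain in such a way that consecutive centres are within distance $O(K^4)$ in $G$. A consecutive pair in a chain is a *link*. Each centre is in at most four links.

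By Lemma 1(c) and (d), the homes of all groups containing a given unpinned TU-client lie in one TU-chain, and we say that the client *belongs* to that chain. Likewise, each unpinned $M$-client belongs to one M-chain. Let $n_Q$ be the number of clients belonging to a chain $Q$.

We now build a flow network with sink $t$, in which one unit of flow represents half a bin.

- For each M-chain $P=(v_1,\dots,v_k)$ there is a path $p_{v_1}\to\dots\to p_{v_k}\to t$. Its last arc has lower bound $n_P+\sum_{v\in P}h_v$.
- For each TU-chain $Q=(v_1,\dots,v_k)$ there is a path
$$q'_{v_k}\to\dots\to q'_{v_1}\to q_{v_1}\to\dots\to q_{v_k}\to t.$$
Put $e_Q=n_Q-\sum_{v\in Q}a_v$. The last arc has lower bound $\lceil e_Q/2\rceil$ if $Q$ has a centre of order 4, and $2\lceil e_Q/3\rceil$ otherwise.
- For each centre of order 4 there is an arc $p_v\to q_v$, whose flow is $z_v$.
- Each centre supplies $2y_v$ units, at $q'_v$ if its order is 3 and at $p_v$ otherwise.

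A *plan* is an integer vector of values $y_v$ and arc flows, all in $[0,2|F|]$, that satisfies the lower bounds and flow conservation outside $t$. Let $\mathcal P$ be the convex hull of the plans.

The numbers in Lemma 2(a) give a plan. Indeed, $2y_v-z_v\ge m_v+h_v$ on each M-chain. On a TU-chain, (1) gives $2\sum z_v+3\sum_{\kappa_v=3}y_v\ge e_Q$, while the last arc carries $\sum z_v+2\sum_{\kappa_v=3}y_v$.

We use the following theorem of Edmonds and Johnson ([8]; see [19, Chapter 36]).

> Let $H$ be an integer matrix whose columns have $\ell_1$-norm at most 2, and let $g,l,u$ be integer vectors. Linear functions can be minimized in polynomial time over the integer solutions of $H\xi=g$, $l\le\xi\le u$. The convex hull of these solutions is described by the same constraints together with the inequalities
> $$\sum_{e\in E_1}(u_e-\xi_e)+\sum_{e\in E_2}(\xi_e-l_e)\ge1. \tag{2}$$
> Here $W$ ranges over sets of rows, $(E_1,E_2)$ partitions the columns with odd sum over $W$, and $g(W)+u(E_1)+l(E_2)$ is odd.

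The theorem applies to plans. By the equivalence of optimization and separation [11], we can separate over $\mathcal P$ in polynomial time.

Our LP has a variable $x_{i,J}\ge0$ for each group, and $b_v$ denotes the total value of the groups with home $v$. For a non-tiny client $j$, let $w_{jv}$ be the total value of those that contain $j$. For a tiny client $j$, let $w_{jv}\ge0$ be a new variable, fixed to zero unless $j\in B(v,6\rho_v)$. Let $s_v$ and $m_v$ be the sums of $w_{jv}$ over the unpinned TU-clients and $M$-clients. We minimize $\sum f_ix_{i,J}$ subject to

$$\begin{aligned}
&\textstyle\sum_Jx_{i,J}\le1 &&\text{for all } i,\\
&\textstyle\sum_vw_{jv}=1 &&\text{for all } j,\\
&\textstyle b_v\ge\sum_jd_jw_{jv}\ \text{ and }\ b_v\ge K^4/2 &&\text{for all } v,\\
&b_v=o_v+y_v\ \text{ and (1)} &&\text{for all } v,\\
&\text{the } y_v,z_v \text{ are coordinates of a point } \xi\in\mathcal P.
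\end{aligned}$$

To see that this is a relaxation, it remains to justify $b_v\ge K^4/2$. Alternate vertices of a shortest path of length $K^4$ from $v$ need distinct facilities, and their groups have home $v$ by Lemma 1(e). Hence the LP optimum is at most $\Lambda$.

## 3 The $(O(1),6/5)$-Approximation

Fix an optimal LP solution. The following algorithm summarizes the rounding.

---
**Algorithm 1** Rounding for a component of large diameter

**Input:** The centres, the chains and an optimal LP solution

**Output:** Open facilities and an assignment with loads at most 6/5

1. Choose an integer number $b'_v$ of bins for each centre (Lemma 4).
2. Partition the clients into sets $S_v$ (Lemma 5).
3. Pack each $S_v$ into $b'_v$ bins of size 6/5 (Lemma 6).
4. Match the bins to distinct nearby facilities at least opening cost.

---

### 3.1 Rounding the Numbers of Bins

Call a plan *close* if each coordinate $e$ lies in $[\lfloor\xi_e\rfloor-1,\lceil\xi_e\rceil+1]$.

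**Lemma 3** *The point $\xi$ is a convex combination of close plans.*

*Proof* Intersect the bounds defining plans with these intervals, and consider an inequality (2) of the new system. If it uses a bound that has changed, the corresponding term is at least 1 at $\xi$, and the other terms are non-negative. Otherwise it is an inequality of the old system, so it holds because $\xi\in\mathcal P$. □

For a set $X$ of centres, let $\ell(X)$ be the number of links with exactly one end in $X$. We write $b(X)=\sum_{v\in X}b_v$, and similarly for other vectors.

**Lemma 4** *We can find integers $y'_v,z'_v\ge0$ whose associated values $b'_v,\sigma'_v,\mu'_v$ satisfy the following.*

*(a) $|b'_v-b_v|=O(1)$. The sums of $\sigma'-\sigma$ over prefixes of TU-chains, and of $\mu'-\mu$ over prefixes of M-chains, have absolute value $O(1)$.*

*(b) $\sigma'(Q)\ge n_Q$ for each TU-chain $Q$, and $\mu'(P)\ge n_P$ for each M-chain $P$.*

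*(c) $b'(X)\le b(X)+O(\ell(X))$ for every set $X$ of centres.*

*Proof* Compute a close plan $\xi'$ that minimizes $\sum_vy'_v$. The prefix sums of $2y-z$ on an M-chain are arc flows. On a TU-chain, the prefix sums of $z$, and of $2y$ over the centres of order 3, are arc flows or differences of two arc flows. This gives (a).

For (c), let $\zeta$ be any close plan, with values $y^\zeta_v$. At the supply node of $v$, put $|y^\zeta_v-y'_v|$ tokens carrying the sign of $y^\zeta_v-y'_v$. Decompose the flow $\zeta-\xi'$ into unit paths and cycles that agree with its sign on every arc, and split the paths at $t$. Since supplies are even, we can make each token an end of exactly two paths. Each arc lies on at most three paths, because both plans are close.

Join two tokens whenever a path connects them. The components of this token graph are paths and cycles with alternating signs. Take one component, and add its tokens and all their incident paths to $\xi'$. The result lies coordinatewise between $\xi'$ and $\zeta$ and conserves flow, so it is a close plan. By the choice of $\xi'$, the signs in every component have a non-negative sum.

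Now restrict the token graph to the centres in $X$. Each resulting component has sum at least $-1$, and has non-negative sum unless an edge leaves it. A leaving edge is a path that uses one of the at most $2\ell(X)$ arcs between nodes of centres in $X$ and nodes of other centres. So there are at most $6\ell(X)$ leaving edges, and $y'(X)\le y^\zeta(X)+6\ell(X)$. Averaging over $\zeta$ by Lemma 3 gives (c).

The lower bounds on the last arcs give (b), except possibly for a TU-chain $Q$ with a centre of order 4. For such a chain they give
$$\sigma'(Q)+\sum_{v\in Q:\,\kappa_v=3}y'_v\ge n_Q.$$
Suppose that $\eta=n_Q-\sigma'(Q)$ is positive. Then $\eta=O(1)$, by (a) and $\sigma(Q)\ge n_Q$. The displayed inequality lets us lower $y'$ by a total of $\eta$ on the centres of order 3 in $Q$. At one centre of order 4 in $Q$, we raise $y'$ by $\eta$ and $z'$ by $2\eta$.

This raises $\sigma'(Q)$ by $4\eta-3\eta=\eta$ and leaves $\mu'$ unchanged, so (a) and (b) hold. It changes $b'(X)$ by $O(1)$, and only when a link of $Q$ leaves $X$. So (c) still holds. □

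### 3.2 Distributing the Clients

**Lemma 5** *We can partition $C$ into sets $S_v$ with the following properties.*

*(a) Every client of $S_v$ is within distance $O(K^4)$ of $v$ in $G$.*

*(b) The pinned clients in $S_v$ are exactly those pinned at $v$. The set contains at most $\sigma'_v$ unpinned TU-clients and at most $\mu'_v$ unpinned $M$-clients.*

*(c) For every interval $I$, the number of clients of $S_v$ with demand in $I$ differs from $\sum_{j:\,d_j\in I}w_{jv}$ by $O(1)$.*

*Proof* We arrange the pairs $(j,v)$ with $w_{jv}>0$ in lists. Each chain has a list for the clients belonging to it, sorted by the position of $v$ and then by $d_j$. Each centre has a list of its remaining pairs, sorted by $d_j$.

Round $w$ so that each client gets one centre and each prefix sum of each list goes to its floor or ceiling. This is possible in polynomial time, because the constraints come from two laminar families and so are totally unimodular. The pairs of one centre occupy at most three sorted blocks, so (c) holds. Lemma 1 gives (a) and the statement about pinned clients.

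We now correct the counts on a TU-chain $Q=(v_1,\dots,v_k)$. Let $g_r$ be the sum of $\sigma_v-s_v$ over its first $r$ centres. This sequence is non-negative and non-decreasing. Put $g'_k=\sigma'(Q)-n_Q$, and $g'_r=\min\{\lfloor g_r\rfloor,g'_k\}$ for $0\le r<k$. By Lemma 4, $g'$ is non-decreasing, starts at 0, and differs from $g$ by $O(1)$. Define integer targets
$$s'_{v_r}=\sigma'_{v_r}-(g'_r-g'_{r-1})\le\sigma'_{v_r}.$$

The targets sum to $n_Q$. Their prefix sums are within $O(1)$ of those of $s$, and hence of those of the current counts. So we can reach them by passing $O(1)$ unpinned TU-clients across each link. At each centre of $Q$, one of $T$ and $U$ is rich, so by Lemma 1(c) and (e) the centre holds at least $K-O(1)$ such clients. Thus no client has to be passed twice.

M-chains are treated in the same way. Here $M$ is rich whenever $M\in A_v$, and chains with one centre need no moves. All these moves preserve (a) and (c). □

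Integrating (c) over the intervals $(\theta,1]$ shows that $S_v$ has total demand at most $b_v+O(1)$. Also, (c) and Lemma 1(d) show that each non-rich class among $T,U,M$ has $O(L_v)$ clients in $S_v$.

### 3.3 Packing a Cell

**Lemma 6** *Each set $S_v$ can be packed in polynomial time into $b'_v$ bins of size 6/5.*

*Proof* Write $L=L_v$. A non-tiny client is *loose* if it is not currently in a bin. Discarding a bin makes its clients loose.

**Step 1: an almost complete packing.** The *type* of a non-tiny client $j$ is $\lceil100d_j\rceil$. The *pattern* of a group lists the types of its clients, in order of demand. There are $O(1)$ patterns. Let $x_\pi$ be the total value of the groups with home $v$ and pattern $\pi$.

Suppose $x_\pi>0$. For each position $k$ of $\pi$, let $\theta_{\pi,k}$ be the least $\theta$ such that, among these groups, those whose $k$th demand is at most $\theta$ have total value at least $x_\pi/10$. There are at most nine positions, so some group has $k$th demand at least $\theta_{\pi,k}$ for every $k$. Hence $\sum_k\theta_{\pi,k}\le1$.

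Create $\lfloor x_\pi\rfloor$ bins with one slot for each position of $\pi$, and call $\lfloor x_\pi/10\rfloor$ of them *safe*. A slot accepts any client of its type, except that slot $k$ of a safe bin accepts only demands up to $\theta_{\pi,k}$.

Within a type, the sets of acceptable clients are nested. For each $\theta$, the number of slots of that type with upper limit at most $\theta$ is at most the sum of $w_{jv}$ over clients of that type with $d_j\le\theta$. By Lemma 5(c) and Hall's theorem, we can fill all but $O(1)$ slots from $S_v$. Discard the bins with an unfilled slot, and $O(1)$ more if necessary so that at most $b'_v$ remain.

We now have $b'_v-O(1)$ bins and $O(1)$ loose clients. Each bin has the pattern of some group, so its load is at most 1.09. Safe bins have load at most 1.

Since $b_v\ge K^4/2\ge KL/2$, there are $\Omega(KL)$ safe bins. For each rich class, Lemma 1(e) shows that $\Omega(KL)$ safe bins contain a client of that class. Until the tiny clients are added, we will discard or alter only $O(L)$ bins. As $K$ is large, an unaltered safe bin of any of these kinds will always be available. Each exchange or insertion below uses a different one.

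**Step 2: completing the packing by weight.** Discard every bin containing a client of a class in $\{T,U,M\}\setminus A_v$, or a member of a piece with more than one client. There are $O(L)$ such bins.

In each remaining bin, the large clients are pieces by themselves and have total weight at most $\kappa_v$. To see this, recall that the bin has the pattern of a group.

- For order 4, every group has weight at most 4.
- For order 3, only $U$-clients and big clients occur. A group holds at most three $U$-clients, or a big client of weight 2 with at most one $U$-client, or one big client of weight 3.
- For order 2, only $M$-clients and big clients occur. A group holds at most two $M$-clients or one big client.

Consider the integer system with one non-negative variable for each multiset of weights of sum at most $\kappa_v$, including the empty one. Its equations prescribe the number of bins and the number of pieces of each weight. For $b'_v$ bins and all pieces of $S_v$, it is feasible by Lemmas 2(b) and 5(b). Our current bins solve it with a right-hand side that differs by $O(L)$.

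By the sensitivity theorem of Cook et al. [5], if two integer systems with the same fixed matrix are feasible and their right-hand sides differ by at most $\lambda$, then every solution of one is within $O(\lambda+1)$ of a solution of the other. We find such a solution by enumeration. It tells us how to discard $O(L)$ further bins and put all loose pieces into $N=O(L)$ *new* bins of weight at most $\kappa_v$, so that there are exactly $b'_v$ bins in total.

**Step 3: repairing the new bins.** There are four cases.

*Order 2.* A new bin contains one piece of size at most 1, or at most two pieces of size at most 3/5. No repair is needed.

*Order 3.* Here $U$ is rich. Exchange each piece of weight 1 in a new bin with a $U$-client of a safe bin. The safe bin then has load at most $1-\frac3{10}+\frac12=\frac65$. In the new bins, a piece of weight $\omega$ now has size at most $2\omega/5$, so their loads are at most 6/5.

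*Order 4, with $T$ rich.* Exchange each piece of weight 1 in a new bin with a $T$-client of a safe bin. The safe bin then has load at most $1-\frac15+\frac25=\frac65$. In the new bins, a piece of weight $\omega$ now has size at most $3\omega/10$, so their loads are at most 6/5.

*Order 4, with $T$ not rich.* Then $\Sigma_v=\{U,M\}$. We free $3N$ bins, which allows every client of a new bin to have a bin of its own.

Only $O(L)$ bins contain a $T$-client, so we can choose $18N$ safe bins that contain an $M$-client and no $T$-client. The large clients of each have classes $M$, $MU$ or $MM$. In the last case the smaller client has demand at most 1/2. We exchange it with a $U$-client of a further safe bin, whose load becomes at most 6/5.

Make the small clients of the $18N$ chosen bins loose. These bins now hold $18N$ $M$-clients and at most $18N$ $U$-clients. Packing the former two per bin and the latter three per bin uses at most $15N$ bins of size 6/5.

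**Step 4: small and tiny clients.** All large clients are now packed, and $O(L)$ small clients are loose. Put each of them into its own unaltered safe bin. All loads are at most 6/5.

Finally, add the tiny clients one at a time to a least loaded bin. Before each insertion, that bin has load at most $(b_v+O(1))/b'_v\le1.1$. So its load stays at most 6/5. □

### 3.4 Wrap-up

*Proof of Theorem 1* It remains to assign the bins to facilities. For a set $X$ of centres, let $X^+$ consist of $X$ and all centres linked to it. Then $|X^+\setminus X|\ge\ell(X)/4$, so by Lemma 4(c),
$$b(X^+)\ge b(X)+K^4\ell(X)/8\ge b'(X).$$

By the supply–demand theorem [12], we can distribute the bins of each centre fractionally over that centre and the centres linked to it, so that each centre $v$ receives at most $b_v$. Divide what $v$ receives among the groups with home $v$, in proportion to their $x$-values.

This is a fractional matching of all bins to facilities, in which facility $i$ receives at most $\sum_Jx_{i,J}\le1$. Its cost is at most the LP optimum, and hence at most $\Lambda$. By Lemmas 1(d) and 5(a), it uses only pairs in which the facility is within $O(K^4R)$ of every client in the bin. The bipartite matching polytope is integral, so a cheapest matching on these pairs costs at most $\Lambda$.

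We return the solution for the smallest $R$ at which all components succeed and the total cost is within the budget. This $R$ is at most the optimal radius. □

## 4 Hardness Results

An instance of three-dimensional matching (3DM) has disjoint sets $X,Y,Z$ of $N$ elements each, and $m$ triples from $X\times Y\times Z$.

### 4.1 Violation Below 6/5

*Proof of Theorem 2* Deciding whether a perfect matching exists is NP-hard even if the element–triple incidence graph is planar and every element has degree two or three [7]. Draw this graph on a grid of polynomial size, with internally disjoint grid paths as edges [23]. Double the scale and choose an interior grid point of each edge as its *contact*.

Each vertex is the root of a tree formed by the paths to its contacts. Scale again by an integer $D$. The trees of adjacent vertices share a contact, and any other two trees are at distance at least $D$. The integer points of a tree are its *sites*.

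We scale the capacity to 5 and give all facilities cost zero.

- Each site of a triple's tree gets a facility and clients of demands 4 and 1. The root gets two extra clients of demand 1.
- Each site of an element's tree gets a facility and clients of demands 3 and 2.
- The root of an element of $Y\cup Z$ gets one extra facility and two extra clients of demand 2.
- The root of $x\in X$ gets $\deg(x)-1$ extra facilities and the same number of extra clients of demand 3.

A contact receives the objects of both its trees. There are $m+N$ extra facilities, and the extra demand is $2m+8N+3(m-N)=5(m+N)$. So total demand equals total capacity.

*A perfect matching gives radius at most 4.* We can relay an extra object from a root to a contact by letting each site on the way pass one object of that kind to the next site. We perform the following relays.

- Each element of $Y\cup Z$ relays its extras to its contact with its matched triple.
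- Each $x\in X$ relays one facility and one client of demand 3 to each of its contacts with an unmatched triple.
- A matched triple relays one client of demand 1 to each of its $Y$- and $Z$-contacts. An unmatched triple relays both to its $X$-contact.

No object moves more than two units. At every point, the clients now fill the facilities exactly, using the patterns $4+1$, $3+2$, $2+2+1$ and $3+1+1$. In the original positions, this assignment has radius at most 4.

*An assignment with loads below 6 and radius below $D/2$ gives a perfect matching.* Loads are integers, so every load is exactly 5. The clients of one facility come from at most one element and at most one triple, and these are incident if both occur.

Each client of demand 4 needs its own facility, which serves no client of an element. The clients of an element need at least as many facilities as were placed on its tree. For $X$, this follows by counting the clients of demand 3. For $Y\cup Z$, it follows from the total demand. These requirements account for all facilities, so they hold with equality.

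Consequently, the facilities serving an element of $Y\cup Z$ take exactly one client of demand 1 in total. Each facility serving $x\in X$ has exactly one client of demand 3. Exactly $\deg(x)-1$ of them have no client of demand 2, and each of these takes two clients of demand 1 from a single triple.

A client of demand 4 shares its facility with a client of demand 1 from its own triple. Hence each triple gives exactly two clients to the facilities of its elements. It either gives both to its $X$-element, or gives one to each of its other two elements. Every element lies in exactly one triple of the second kind, so these triples form a perfect matching.

Finally, $D\le n\le N^{O(1)}D$. Taking $D$ to be a sufficiently large power of $N$ gives $4n^{1-\delta}<D/2$. An $(n^{1-\delta},\beta)$-approximation would therefore decide the 3DM instance. □

*Proof of Corollary 1* Use the same instance with capacity scaled back to 1. A perfect matching gives cost at most $4^pn$. If none exists, every assignment with violation below 6/5 costs at least $(D/2)^p/5$. The ratio exceeds $n^{p-1-\delta}$ when $D$ is a sufficiently large power of $N$. □

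*Remark 2* Theorem 2 also holds for the $k$-center version, with a candidate facility at each client and $k$ equal to the number of facilities above. In the first direction, each cluster has diameter at most 4 and can be served from one of its members. The second direction uses only the number of clusters and their diameters.

### 4.2 The Sum Objective

*Proof of Theorem 3* By Petrank [17], there are constants $\Delta$ and $\gamma>0$ for which the following is NP-hard: given a 3DM instance with element degrees between 1 and $\Delta$, distinguish whether it has a perfect matching or every matching has at most $(1-\gamma)N$ triples.

Fix an integer $D\ge1$. Our metric is the distance in the incidence graph, truncated at $D$. Greedily give the elements colours $\chi\in\{1,\dots,q\}$, where $2\le q\le2^{O(D)}$, so that distinct elements at graph distance at most $D$ get different colours.

Put a facility of cost zero and a client at each triple. Put $\deg(e)$ clients at each element $e$, one with flag $g=1$ and the others with flag $g=0$. The demands and the capacity $u$ are the following nine-digit numbers in base $4q+1$, with the most significant digit first.

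| object | digits |
|---|---|
| triple $(x,y,z)$ | $1;\ 1,0,0,0;\ q-\chi(x),\,q-\chi(y),\,q-\chi(z);\ 0$ |
| client at $x\in X$ | $1;\ 0,1,0,0;\ \chi(x),0,0;\ 2-2g$ |
| client at $y\in Y$ | $1;\ 0,0,1,0;\ 0,\chi(y),0;\ g$ |
| client at $z\in Z$ | $1;\ 0,0,0,1;\ 0,0,\chi(z);\ g$ |
| capacity $u$ | $4;\ 1,1,1,1;\ q,q,q;\ 2$ |

Every demand exceeds $u/5$, and the total demand is $mu$. Since $u=2^{O(D)}$, we can choose $D=\Theta(\log(1/\epsilon))$ with $\epsilon u<1$.

In any assignment with violation at most $1+\epsilon$, every facility is then exactly full. It has at most four clients, so no carries occur when their demands are added. It therefore serves one triple client and one client from each of $X,Y,Z$. These three have the colours of that triple's elements, and their flags are equal.

Scale the capacity to 1. Given a perfect matching, serve each triple client at its own triple, together with one client of each of its elements, using flag 1 exactly for the matched triples. This costs at most $m\le\Delta N$.

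Now suppose that every matching has at most $(1-\gamma)N$ triples. Exactly $N$ facilities serve clients with flag 1. Those whose element clients come from the actual elements of their triple client define a matching. So at least $\gamma N$ facilities serve a triple client together with a client of the right colour but the wrong element. These two clients are at distance $D$, so each such facility incurs cost at least $D/5$. The gap is at least $\gamma D/(5\Delta)=\Omega(\log(1/\epsilon))$. □

## 5 Discussion

Unless P = NP, 6/5 is the least violation of uniform capacities that permits a constant factor approximation of the radius. Our constant comes mostly from the number of patterns in Lemma 6. It would be useful to have a small constant, even at violation 5/4 or 4/3.

For sums of $p$th powers with $p>1$, Corollary 1 gives only the lower bound. We do not know whether violation 6/5 permits a constant factor there. Our algorithm works at a single distance scale, while that objective involves all scales at once.

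The exchanges in Lemma 6 also rely on equal capacities. For non-uniform capacities and zero opening costs, the bottleneck threshold lies between 6/5 and 2, by Theorem 2 and [16]. We leave its value open.

## References

1. An, H.-C., Bhaskara, A., Chekuri, C., Gupta, S., Madan, V., Svensson, O.: Centrality of trees for capacitated k-center. Math. Program. 154 (2015)
2. Bar-Ilan, J., Kortsarz, G., Peleg, D.: How to allocate network centers. J. Algorithms 15 (1993)
3. Bateni, M.H., Hajiaghayi, M.T.: Assignment problem in content distribution networks: unsplittable hard-capacitated facility location. In: SODA (2009)
4. Behsaz, B., Salavatipour, M.R., Svitkina, Z.: New approximation algorithms for the unsplittable capacitated facility location problem. Algorithmica 75, 53–83 (2016)
5. Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, É.: Sensitivity theorems in integer linear programming. Math. Program. 34 (1986)
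6. Cygan, M., Hajiaghayi, M.T., Khuller, S.: LP rounding for k-centers with non-uniform hard capacities. In: FOCS (2012)
7. Dyer, M.E., Frieze, A.M.: Planar 3DM is NP-complete. J. Algorithms 7 (1986)
8. Edmonds, J., Johnson, E.L.: Matching: a well-solved class of integer linear programs. In: Combinatorial Structures and Their Applications. Gordon and Breach (1970)
9. Fernandez de la Vega, W., Lueker, G.S.: Bin packing can be solved within 1+ε in linear time. Combinatorica 1 (1981)
10. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
11. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
12. Gale, D.: A theorem on flows in networks. Pacific J. Math. 7 (1957)
13. Hochbaum, D.S., Shmoys, D.B.: A unified approach to approximation algorithms for bottleneck problems. J. ACM 33 (1986)
14. Hochbaum, D.S., Shmoys, D.B.: Using dual approximation algorithms for scheduling problems: theoretical and practical results. J. ACM 34 (1987)
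15. Khuller, S., Sussmann, Y.J.: The capacitated K-center problem. SIAM J. Discrete Math. 13 (2000)
16. Lenstra, J.K., Shmoys, D.B., Tardos, É.: Approximation algorithms for scheduling unrelated parallel machines. Math. Program. 46 (1990)
17. Petrank, E.: The hardness of approximation: gap location. Comput. Complexity 4 (1994)
18. Sandeep, S.: Almost optimal inapproximability of multidimensional packing problems. In: FOCS (2021)
19. Schrijver, A.: Combinatorial Optimization: Polyhedra and Efficiency. Springer (2003)
20. Sekanina, M.: On an ordering of the set of vertices of a connected graph. Publ. Fac. Sci. Univ. Brno 412 (1960)
21. Shmoys, D.B., Tardos, É.: An approximation algorithm for the generalized assignment problem. Math. Program. 62 (1993)
22. Shmoys, D.B., Tardos, É., Aardal, K.: Approximation algorithms for facility location problems. In: STOC (1997)
23. Valiant, L.G.: Universality considerations in VLSI circuits. IEEE Trans. Comput. 30 (1981)
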